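\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\T{{\mathbb T}}
\def\E{{\mathbb E}}
\def\cG{{\mathcal G}}
\def\cA{{\mathcal A}}
\def\cQ{{\mathcal Q}}
\def\cI{{\mathcal I}}
\def\cU{{\mathcal U}}
\def\cF{{\mathcal F}}
\def\sq{\operatorname{sq}}
\def\var{\operatorname{var}}
\def\mean#1{\langle #1\rangle}

\begin{document}
\title{Sharp sampling cost of elliptic problems with quasiperiodic and arbitrary oscillating coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many point values of the coefficient are needed to solve the Dirichlet problem for $-\operatorname{div}(A\nabla u)=f$ in the unit cube of dimension $d\ge2$. The contrast and the accuracy in $L^2$ are fixed, and the smallest scale $\epsilon$ tends to zero. In the first part, $A$ is quasiperiodic, with a bounded number of unknown frequencies and an unknown profile that may have jumps. For every sufficiently small error tolerance, the optimal number of values is of order $\log(1/\epsilon)$ for deterministic methods and of order $\log\log(1/\epsilon)$ for randomized ones. No arithmetic condition on the frequencies is needed. In the second part, we assume only that the variation of $A$ is at most $1/\epsilon$. Let $q$ be the contraction factor of the iteration with a constant preconditioner, and let $k-1<p<k$ with an integer $k\ge1$. Then the least error of a randomized method using $|\log\epsilon|^p$ values lies asymptotically between constant multiples of $(c_0q)^{2^k}$ and $q^{2^k}$, where $c_0$ is an absolute constant. Thus each factor $|\log\epsilon|$ essentially squares the error, and for small contrast the thresholds are exactly the integer powers of $|\log\epsilon|$.
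\end{abstract}

\section{Introduction}

Composites and lattice structures lead to elliptic equations whose coefficients vary on a scale $\epsilon$ far below the size of the domain. A mesh that resolves this scale has about $\epsilon^{-d}$ cells. Khoromskij and Repin \cite{KR,KR2} proposed to iterate with a simple operator and to keep all data in a compressed tensor format. For quasiperiodic coefficients they arrived in \cite{KR} at a cost of order $|\log\epsilon|$, or a power of it, provided that the tensor ranks stay small. This raises three questions: (a) is $|\log\epsilon|$ the true cost of a quasiperiodic problem if the error must be guaranteed; (b) can randomization reduce it; (c) what accuracy does a given power of $|\log\epsilon|$ buy if the coefficient has no structure?

We answer (a)--(c) when the cost is the number of evaluations of the coefficient. Consider the problem
\begin{equation}\label{1.1}
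-\operatorname{div}(A\nabla u)=f\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $d\ge2$, $\|f\|_{L^2}\le1$, and $A$ is a Borel field of symmetric matrices with
\begin{equation}\label{1.2}
(1-q)I\le A(x)\le(1+q)I,\qquad 0<q<1 .
\end{equation}
Any uniformly elliptic coefficient takes this form after multiplication by a constant. The number $q$ is the contraction factor of \cite[\S2.2]{KR}.

We study two classes of coefficients. Fix $m\ge2$ and $H\ge4$. The \emph{quasiperiodic class} $\cQ_\epsilon$ consists of all
\begin{equation}\label{1.3}
A(x)=\mathsf A\bigl(\psi_1(\lambda_1\cdot x),\dots,\psi_m(\lambda_m\cdot x)\bigr),\qquad 1\le|\lambda_i|\le1/\epsilon .
\end{equation}
Here $\mathsf A$ is $H$-Lipschitz on $[-1,1]^m$ and satisfies (\ref{1.2}). Each $\psi_i:\mathbb R\to[-1,1]$ is $2$-periodic, with variation at most $H$ over a period. For suitable $m$ and $H$, this class contains Lipschitz quasiperiodic fields, the periodic and step-modulated coefficients of \cite{KR}, and two-phase media formed from finitely many laminates. The frequencies may be resonant or lie on widely different scales.

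The \emph{general class} $\cA_\epsilon$ consists of all $A$ satisfying (\ref{1.2}) and
\[
\int_{\Omega\cap(\Omega-h)}|A(x+h)-A(x)|\,dx\le|h|/\epsilon\qquad\forall h\in\mathbb R^d .
\]
Up to a constant factor in $\epsilon$, it contains $\cQ_\epsilon$, the oscillators $C+\sin(x_1^3/\epsilon)$ of \cite{KR}, and all coefficients that are constant on the cells of an $\epsilon$-grid.

A \emph{method} knows $f$ and the class $\cF$. It evaluates $A$ at no more than $n$ adaptively chosen points (\emph{samples}) and returns $\hat u\in L^2(\Omega)$. We put
\[
e_n^{\rm ran}(\cF)=\sup_{\|f\|\le1}\ \inf_{\rm methods}\ \sup_{A\in\cF}\bigl(\E\|u-\hat u\|_{L^2}^2\bigr)^{1/2},
\]
and let $n^{\rm ran}(\cF,\delta)$ be the least $n$ with $e_n^{\rm ran}(\cF)\le\delta$. Admitting only deterministic methods defines $n^{\rm det}(\cF,\delta)$.

\begin{theorem}\label{thQ}
There is $\delta_0=\delta_0(d,q)>0$ such that for every fixed $\delta\in(0,\delta_0)$, as $\epsilon\to0$,
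\[
n^{\rm det}(\cQ_\epsilon,\delta)\asymp\log\frac1\epsilon,\qquad
n^{\rm ran}(\cQ_\epsilon,\delta)\asymp\log\log\frac1\epsilon .
\]
The implied constants depend only on $d,q,m,H,\delta$.
\end{theorem}

\begin{theorem}\label{thA}
Let $k\ge1$ be an integer, $k-1<p<k$, and $n=\lfloor|\log\epsilon|^p\rfloor$. Then
\begin{equation}\label{1.4}
c_d\,(c_0q)^{2^k}\le\liminf_{\epsilon\to0}e_n^{\rm ran}(\cA_\epsilon)\le\limsup_{\epsilon\to0}e_n^{\rm ran}(\cA_\epsilon)\le\frac{q^{2^k}}{d\pi^2(1-q)},
\end{equation}
where $c_0>0$ is absolute and $c_d>0$ depends only on $d$. The lower estimate holds already for scalar two-phase coefficients.
\end{theorem}

For fixed $q$ and small $\delta$, the lower and upper limits of $\log n^{\rm ran}(\cA_\epsilon,\delta)/\log|\log\epsilon|$ are therefore both $\log_2\log(1/\delta)+O(1)$. Moreover,
\begin{equation}\label{1.5}
n^{\rm ran}(\cA_\epsilon,\delta)=|\log\epsilon|^{k+o(1)}\qquad\text{if}\quad
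\frac{q^{2^{k+1}}}{d\pi^2(1-q)}<\delta<c_d(c_0q)^{2^k}.
\end{equation}
For $q\le q_0(d)$ this range is nonempty for every $k\ge1$. In contrast, the order of the cost in Theorem \ref{thQ} does not depend on $\delta$.

The closest earlier results use more information about $A$. Tensor methods \cite{KR,KR2,BK,KORS} rely on a low-rank representation, and the rank analysis in \cite{KORS} assumes separated scales and analytic data. Local sampling as in \cite{EE} requires a known, separated microscale. For stationary random media, Mourrat \cite{Mo} gave methods of optimal complexity for the homogenized matrix, and \cite{AHKM} uses this matrix in an iteration. Methods that need no such assumption, e.g.\ \cite{MP}, read the whole coefficient. Homogenization with arbitrary frequencies is studied analytically in \cite{NWXZ}. Sparse Fourier algorithms \cite{GGIMS} identify large frequencies from polylogarithmically many samples; our randomized method never identifies them. In the complexity theory of \cite{He} the operator is fixed and $f$ is sampled. The sublinear solver of \cite{AKP} needs a well-conditioned matrix, which stiffness matrices are not. Quantum methods for rough coefficients are developed in \cite{DP,BDP}.

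The main ideas are as follows. Each step of the iteration of \cite{KR} applies a singular integral, which is a sum over about $|\log\epsilon|$ scales. For quasiperiodic $A$, only boundedly many scales matter, and they can be found by bisection (Section 3). For general $A$, all scales may matter. We then descend through the scales along a random path, and steer each step by a single noisy estimate of the effective coefficients. One such descent doubles the number of iteration steps that can be computed (Section 4). Conversely, a random laminate with $L$ scales hides its anisotropy from fewer than about $L$ samples. Nesting $k$ such laminates multiplies the costs and squares the signal $k$ times (Section 5). Borrowed devices are credited where they are used.

\section{The iteration method}

\subsection{Convergence and stability}

We extend the data to the torus $\T=(\mathbb R/2\mathbb Z)^d$, equipped with normalized measure. The functions $u$ and $f$ are odd in every variable, and $A(S_ix)=S_iA(x)S_i$, where $S_i$ reverses the $i$-th coordinate. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm in $L^2$.

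Let $\Gamma$ be the orthogonal projection onto gradients. It multiplies the coefficient of $e^{i\pi\nu\cdot x}$ by $\Gamma(\nu)=\nu\nu^\top/|\nu|^2$, with $\Gamma(0)=0$. Put $b=I-A$ and $g=\nabla u_0$, where $-\Delta u_0=f$. Then $\nabla u=g+\Gamma b\nabla u$. The iteration of \cite{KR} with the Laplacian as preconditioner (see also \cite{MS}) gives
\begin{equation}\label{2.1}
\nabla u_N=\sum_{l=0}^N(\Gamma b)^lg,\qquad \|u-u_N\|\le\frac{q^{N+1}}{d\pi^2(1-q)},
\end{equation}
because the Friedrichs constant of $\Omega$ is $(d\pi^2)^{-1/2}$.

The operator $\Gamma$ is bounded in $L^s$ for $1<s<\infty$, and $g$ is bounded in $H^1\subset L^{2+2/d}$. By H\"older's inequality, if $|b'|\le q$, then
\begin{equation}\label{2.2}
\|(b-b')(\Gamma b)^lg\|\le C_l\|b-b'\|_{L^1}^{1/(2d+2)} .
\end{equation}
Telescoping in (\ref{2.1}) shows that $u$ is a uniformly continuous function of $A\in L^1$.

For a vector field $w$, let $\cU w$ be the potential of $\Gamma w$ with zero mean. Then $\|\cU w\|\le\|w\|/\pi$, and the modes with $|\nu|>D$ contribute at most $\|w\|/(\pi D)$.

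\subsection{Recursion over scales}

We need an abstract form of reiterated homogenization (cf.\ \cite{Mi}). Let $y_0,\dots,y_J$ range over probability spaces, and let $E_j$ average over $y_{j+1},\dots,y_J$. Let $G_j$ be a self-adjoint operator acting on vector functions of $y_j$, such that $0\le G_j\le I$ and $G_j$ vanishes on constants. Put
\[
\cG_j=\sum_{l\ge j}G_lE_l,\qquad \cG=\cG_0 .
\]
The terms act in mutually orthogonal spaces of martingale differences, so $0\le\cG_j\le I$. For a matrix field $b(y_0,\dots,y_J)$ with $|b|\le q$, define
\[
B_j=\sum_{l\ge1}z^lB_j^{(l)},\qquad B_j^{(l)}=E_j\bigl[b(\cG_{j+1}b)^{l-1}I\bigr],\qquad |B_j^{(l)}|\le q^l .
\]
Operators act on matrices column by column. In particular, $B_J=zb$.

\begin{lemma}\label{lemRec}
Let $0\le j<j'\le J$ and $\cG'=\sum_{j<l\le j'}G_lE_l$. Let $g$ depend only on $y_0$. Then
\begin{equation}\label{2.3}
B_j=E_j\bigl[B_{j'}(I-\cG'B_{j'})^{-1}I\bigr],\qquad
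E_0(I-z\cG b)^{-1}g=(I-G_0B_0)^{-1}g
\end{equation}
whenever $|z|q<1/2$, and hence as power series in $z$.
\end{lemma}

\begin{proof}
Let $w=w_*+z\cG_{j+1}bw$, where $w_*$ depends only on $y_0,\dots,y_j$. Then $E_j(zbw)=B_jw_*$. For $w'=E_{j'}w$ we have
\[
w'=w_*+\cG'E_{j'}(zbw),\qquad w=w'+z\cG_{j'+1}bw .
\]
The second relation gives $E_{j'}(zbw)=B_{j'}w'$. Hence $w'=(I-\cG'B_{j'})^{-1}w_*$ and $B_jw_*=E_j(B_{j'}w')$. The other identity follows in the same way with $j=-1$, $j'=0$, $w_*=g$.
\end{proof}

\subsection{A criterion for lower estimates}

All lower estimates use $f=(\varphi_1+\varphi_2)/\sqrt2$, where
$\varphi_l=2^{d/2}\sin(l\pi x_1)\prod_{i\ge2}\sin\pi x_i$.
If $A=I-B$ with a constant diagonal matrix $B$, $|B|\le1/2$, then
\[
(u,\varphi_l)^{-1}=\sqrt2\,\pi^2\Bigl(l^2(1-B_{11})+\sum_{i\ge2}(1-B_{ii})\Bigr).
\]
Hence $B_{11}=\Phi(u)$, where $\Phi$ is a function of $(u,\varphi_1)$ and $(u,\varphi_2)$. We extend it to a function with values in $[-1,1]$ and with a Lipschitz constant $C_d$ on $L^2(\Omega)$.

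Suppose that two random coefficients $A^\pm$, with solutions $u^\pm$, belong to $\cF$ with probability at least $1-\Delta$. Suppose also that, for each deterministic method with $n$ samples, the two laws of the observed values differ by at most $\Delta$ in total variation. Then
\begin{equation}\label{2.4}
C_d\,e_n^{\rm ran}(\cF)\ge\tfrac12\bigl|\E\Phi(u^+)-\E\Phi(u^-)\bigr|-3\Delta .
\end{equation}
Indeed, for a randomized method of error $e$, the two means of $\Phi(\hat u)$ differ by at most $2\Delta$. Each of them is within $C_de+2\Delta$ of the corresponding $\E\Phi(u^\pm)$.

\section{Quasiperiodic coefficients}

In this section we prove Theorem \ref{thQ}. Constants are independent of $\epsilon$. We repeatedly use the fact that for $|\lambda|\ge1$, the law of $\lambda\cdot x$ modulo $2$, with $x$ uniform in $\Omega$, has density at most $C(d)$.

\subsection{The randomized method}

Let $\Sigma_R$ be the set of trigonometric polynomials on $\T$ with at most $R$ terms, coefficients bounded by $R$, and frequencies $|\nu|\le R/\epsilon$.

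\begin{lemma}\label{lemSparse}
For every $N$ and $\gamma>0$ there is $R$, independent of $\epsilon$, such that for $A\in\cQ_\epsilon$ each field $b(\Gamma b)^lg$, $l<N$, is within $\gamma$ of $\Sigma_R$ in $L^2$.
\end{lemma}

\begin{proof}
Replace $\mathsf A$ by a Bernstein polynomial and each $\psi_i$ by a Fej\'er mean. This approximates $b$ in $L^2(\Omega)$ by a bounded number of plane waves with bounded amplitudes and frequencies $O(1/\epsilon)$. A plane wave restricted to one of the $2^d$ copies of $\Omega$ is a character of $\T$ times a function from a fixed compact subset of $L^2(\T)$. So $b$ can be approximated from some $\Sigma_R$, and so can $g$.

This property is preserved by $\Gamma$. It is also preserved by multiplication by $b$: first approximate the other factor by an element of $\Sigma_R$, which is bounded by $R^2$, and then approximate $b$ to accuracy $\gamma/R^2$.
\end{proof}

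Let $\chi$ be a smooth, radial, nonincreasing function, equal to $1$ for $|\nu|\le1$ and to $0$ for $|\nu|\ge2$. Let $P_j$ be the Fourier multiplier $\chi(2^{-j}\nu)$, and put
\[
\Pi_j=P_j-P_{j-1}\quad(j\ge0),\qquad \Gamma_S=\Gamma\sum_{j\in S}\Pi_j,\qquad\|\Gamma_S\|\le1 .
\]
The operators $P_j$ and $\Gamma\Pi_j$ are convolutions with dilates of fixed Schwartz functions.

Call a field $v$ \emph{accessible} if $v(x)$ has, for each $x$, a bounded unbiased estimator using boundedly many samples. If $v$ is accessible, then so is $bv$. So are $P_jv$ and $\Gamma_Sv$ for bounded $|S|$: it suffices to draw a displacement according to the modulus of each kernel.

\begin{lemma}\label{lemSearch}
Let $v$ be accessible, $\|v\|\le1$, and fix $R$ and $\gamma>0$. With $O(\log\log(1/\epsilon))$ samples one can find a set $S$ of bounded size such that, with probability at least $1-\gamma$,
\[
\|(\Gamma-\Gamma_S)v\|\le\operatorname{dist}(v,\Sigma_R)+\gamma .
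\]
\end{lemma}

\begin{proof}
The function $F(j)=(P_jv,v)\in[0,1]$ is nondecreasing, and $F(j)-F(j-1)\ge\|\Pi_jv\|^2$. Put $\gamma'=\gamma^2/(12R^2)$ and $J=\lceil\log_2(R/\epsilon)\rceil+1$. Boundedly many samples give $F(j)$ to accuracy $\gamma'$ with probability $0.99$.

We use noisy binary search \cite{FRPU}. It locates an element in a sorted list of length $J$, with failure probability $\eta$, by $O(\log(J/\eta))$ independent comparisons, each of which errs with probability at most $0.01$. For each $\vartheta\in\gamma'\mathbb Z\cap[0,1]$, run this search for the index $j\le J$ at which $F$ crosses $\vartheta$. Let $S$ be the set of results.

If $F(j)-F(j-1)>3\gamma'$, then some $\vartheta$ lies between $F(j-1)+\gamma'$ and $F(j)-\gamma'$. For this $\vartheta$ all comparisons have the required reliability. With $\eta$ small, $S$ therefore contains every such $j\le J$ with probability at least $1-\gamma$.

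For $v^*\in\Sigma_R$ we have $\Pi_jv^*=0$ outside a set $S^*\subset[0,J]$ of at most $2R$ indices. Hence
\[
\|(\Gamma-\Gamma_S)v\|\le\Bigl\|\sum_{j\notin S\cup S^*}\Pi_j(v-v^*)\Bigr\|+\sum_{j\in S^*\setminus S}\|\Pi_jv\|\le\|v-v^*\|+2R\sqrt{3\gamma'} . \qedhere
\]
\end{proof}

Choose $N$ so that the error in (\ref{2.1}) is below $\delta/2$. Choose a small $\gamma$ and take $R$ from Lemma \ref{lemSparse}. Let $w_0$ be a Fourier sum of $g$ of bounded degree with $\|g-w_0\|\le\gamma$. Put
\[
w_l=\Gamma_{S_l}(bw_{l-1}),\qquad l=1,\dots,N,
\]
where $S_l$ is obtained from Lemma \ref{lemSearch} for $v=bw_{l-1}$. All $w_l$ are accessible, and $\|w_l\|\le1$. With probability at least $1-N\gamma$, the errors $\varepsilon_l=\|w_l-(\Gamma b)^lg\|$ satisfy $\varepsilon_l\le2\varepsilon_{l-1}+2\gamma$.

Thus $w=\sum w_l$ approximates $\nabla u_N$ in mean square as closely as we wish. Finally, we estimate boundedly many low Fourier coefficients of $w$ by Monte Carlo averaging and apply $\cU$. This proves $n^{\rm ran}(\cQ_\epsilon,\delta)\le C\log\log(1/\epsilon)$.

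\subsection{The deterministic method}

For $\gamma>0$ we construct a list of at most $C\epsilon^{-md}$ pairs $(A^*,U)$ of uniformly bounded functions with $\int_\Omega U\le\gamma$, such that each $A\in\cQ_\epsilon$ satisfies $|A-A^*|\le U$ everywhere for some pair.

Divide the period into $D$ equal intervals. Replace $\lambda_i$ by a point $\lambda_i^*$ of a net in the shell $1\le|\lambda|\le1/\epsilon$, with $|(\lambda_i-\lambda_i^*)\cdot x|\le1/D$ on $\Omega$. Replace $\psi_i$ by a step function $\psi_i^*$ with values in $D^{-1}\mathbb Z$, and $\mathsf A$ by an element of a finite uniform $1/D$-net. The difference $|\psi_i(\lambda_i\cdot x)-\psi_i^*(\lambda_i^*\cdot x)|$ is at most $1/D$ plus the oscillation of $\psi_i$ on the three intervals around $\lambda_i^*\cdot x$. These oscillations have sum at most $3H$. Rounding them up to multiples of $1/D$ gives, for each $\lambda_i^*$, boundedly many majorants with integral $O(1/D)$. A large $D$ yields the list.

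By Hoeffding's inequality and a union bound, there are $C\log(1/\epsilon)$ points whose empirical mean integrates every $U$ and every $|A_1^*-A_2^*|$ from the list with error at most $\gamma$. If $A_1,A_2\in\cQ_\epsilon$ agree at these points, then $|A_1^*-A_2^*|\le U_1+U_2$ there, and so $\|A_1-A_2\|_{L^1}\le7\gamma$. The method returns the solution for any member of $\cQ_\epsilon$ that fits the samples. By (\ref{2.2}), $n^{\rm det}(\cQ_\epsilon,\delta)\le C\log(1/\epsilon)$.

\subsection{Lower estimates}

Let $\sq(t)=1$ if $\operatorname{dist}(t,2\mathbb Z)\le1/2$, and $\sq(t)=-1$ otherwise. Put $\theta=\min(q,1/2)$ and consider $A=aI$ with
\begin{equation}\label{3.1}
a=1-\theta\psi,\qquad\psi=\sq(\omega_1x_1+\phi_1)\sq(\omega_2x_2+\phi_2).
\end{equation}

\begin{lemma}\label{lemLam}
If $|\omega_2|\to\infty$ and $|\omega_1/\omega_2|\to\infty$, then $\Phi(u)\to\theta^2$, uniformly in the phases. If the roles of $\omega_1,\omega_2$ are exchanged, then $\Phi(u)\to0$. For $\psi=\sq(\omega x_1)$ and $\omega\to\infty$, we have $\Phi(u)\to\theta^2$.
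\end{lemma}

\begin{proof}
In the first case $\psi\rightharpoonup0$, and $\partial_i\psi\to0$ in $H^{-1}$ for $i\ge2$. To see this, approximate the second factor in $L^2$ by a smooth periodic function of $\omega_2x_2$, and write the first as the $x_1$-derivative of a function of size $O(1/|\omega_1|)$.

Along a subsequence, $u\rightharpoonup u^*$ in $H_0^1$ and $a\nabla u\rightharpoonup\tau$. The div--curl lemma \cite{Mu} states that the scalar product of two sequences converging weakly in $L^2$ converges in distributions to the product of the limits, if the divergences of one and the curls of the other are precompact in $H^{-1}$. For the pair $ae_i$, $\nabla u$ it gives $\tau_i=\partial_iu^*$, $i\ge2$. For the pair $a\nabla u$, $(1+\theta\psi)e_1$ it gives $\tau_1=(1-\theta^2)\partial_1u^*$. Thus $u^*$ solves (\ref{1.1}) with $A=I-\theta^2e_1e_1^\top$. The other cases are treated in the same way.
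\end{proof}

\emph{Deterministic methods.} Run a method on the constant $a=1-\theta$, for which $\Phi(u)=\theta$. Let $x^1,\dots,x^n$ be its points, and fix a large $\omega_0$. By the pigeonhole principle, there is an integer $1\le\nu\le4^n$ with $\sq(\nu\omega_0x_1^i)=1$ for all $i$. The coefficient $1-\theta\sq(\nu\omega_0x_1)$ gives the same samples, and its value $\Phi(u)$ is close to $\theta^2$. For small $\delta$ it must lie outside $\cQ_\epsilon$. Hence $4^n\omega_0>1/\epsilon$.

\emph{Randomized methods.} Fix a large $V$ and put $L=\lfloor\log(1/\epsilon)/(2\log V)\rfloor$. Take $j$ uniform in $\{1,\dots,L-1\}$ and independent uniform phases in (\ref{3.1}). Let $\omega_1,\omega_2$ be independent centered Gaussian variables. Their standard deviations are $(V^{j+1},V^j)$ for $A^+$ and $(V^j,V^{j+1})$ for $A^-$. For large $V$ and small $\epsilon$, Lemma \ref{lemLam} gives $\E\Phi(u^+)-\E\Phi(u^-)\ge\theta^2/2$, and $A^\pm\in\cQ_\epsilon$ with probability at least $1-\theta^2/24$.

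A deterministic method with $n$ samples has at most $2^n$ possible sequences of answers. Fix one; it determines the points $x^1,\dots,x^n$. For $i\in\{1,2\}$, let $\rho_j$ be the density on $(\mathbb R/2\mathbb Z)^n$ of
\[
(\omega x_i^l+\phi+\zeta_l)_{l=1}^n .
\]
Here $\omega$ is Gaussian with deviation $V^j$, $\phi$ is uniform, and the $\zeta_l$ are independent and uniform in $[-4^{-n},4^{-n}]$. The entropy $\mathcal H_j$ of $\rho_j$ relative to normalized measure lies in $[-n^2\log4,0]$.

Splitting the Gaussian increment into two halves, we have $\rho_{j+1}=\rho_j*\mu*\mu$ with a symmetric probability measure $\mu$. Convolution increases entropy. The increase from $\rho_j$ to $\rho_j*\mu$ equals the mean, over $s\sim\mu$, of the Kullback--Leibler divergence of $\rho_j(\cdot-s)$ from $\rho_j*\mu$. For independent $s,s'\sim\mu$, Pinsker's inequality gives
\[
\|\rho_{j+1}-\rho_j\|_{L^1}\le\E\|\rho_j(\cdot-s)-\rho_j(\cdot-s')\|_{L^1}\le2\sqrt{2(\mathcal H_{j+1}-\mathcal H_j)} .
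\]
The average of the right-hand side over $j$ is $O(n/\sqrt L)$. Since the phases are uniform, the $\zeta_l$ change one of the values of $\sq$ with probability $O(n4^{-n})$.

Summing over all sequences of answers, we bound the total variation distance by $C2^n(n/\sqrt L+n4^{-n})$. For $n=\lfloor\frac14\log_2L\rfloor$ this tends to zero. By (\ref{2.4}), the error is then at least $\theta^2/(8C_d)$ for small $\epsilon$. Theorem \ref{thQ} is proved.

\section{A sampling scheme for arbitrary coefficients}

In view of (\ref{2.1}), the upper estimate in (\ref{1.4}) follows from the next result.

\begin{proposition}\label{propUp}
Fix $k\ge1$ and $\gamma>0$, and let $N=2^k-1$. For small $\epsilon$ and all $A\in\cA_\epsilon$, the iterate $u_N$ can be computed with root mean square error $\gamma$ in $L^2$ from
$|\log\epsilon|^{k-1}(\log|\log\epsilon|)^C$ samples, where $C=C(d,k,\gamma)$.
\end{proposition}

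\subsection{Discrete setting}

We replace $\Gamma$ by an operator of the type considered in \S2.2. For this we use a random grid, as Nazarov, Treil and Volberg \cite{NTV} do for singular integrals.

Fix a large integer $t$ and choose $\tau$ uniformly in $\{1,\dots,t^2\}$. Consider nested partitions of $\T$ into cubes of side $2^{1-\tau-jt^2}$, $j\ge0$, shifted by a common uniform random vector. The torus itself is the parent of the cubes of level $0$. Let $\Delta_Q$ be the orthogonal projection onto fields that are supported in $Q$, are constant on its children, and have zero mean. Put
\[
\cG=\sum_Q\Delta_Q\Gamma\Delta_Q,\qquad0\le\cG\le I .
\]

\begin{lemma}\label{lemGrid}
For every fixed $v$, $\E\|(\Gamma-\cG)v\|^2\le o(1)\|v\|^2$ as $t\to\infty$, where $o(1)$ does not depend on $v$.
\end{lemma}

\begin{proof}
The operator $\E\cG$ commutes with translations, so it is a Fourier multiplier. It vanishes on constants. Let $v=\zeta e^{i\pi\nu\cdot x}$ with $|\zeta|=1$, $\nu\ne0$. With probability $1-O(1/t)$, no level has side between $2^{-t}/|\nu|$ and $2^t/|\nu|$. In this case, take the first level with side at most $2^{-t}/|\nu|$, and consider the parents $Q$ of its cubes.

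Either $Q=\T$, or $Q$ has side $h\ge2^t/|\nu|$. Hence $\|\Delta_Qv-1_Qv\|\le C2^{-t}\|1_Q\|$, and the other levels carry only $O(4^{-t})$ of $\|v\|^2$. All but a fraction $O(2^{-t/2})$ of the energy of $1_Q$ lies at frequencies below $2^{-t/2}|\nu|$. Therefore $\|\Gamma(1_Qv)-\Gamma(\nu)1_Qv\|\le o(1)\|1_Q\|$, and
\[
(\cG v,v)=\sum_Q\|\Gamma\Delta_Qv\|^2=|\Gamma(\nu)\zeta|^2+o(1).
\]
This is uniform in $\nu$, so $\|\E\cG-\Gamma\|\to0$.

For general $v$, put $v_1=\Gamma v$ and $v_0=v-v_1$. Since $0\le\cG\le I$,
\[
\|(\Gamma-\cG)v\|^2\le2((I-\cG)v_1,v_1)+2(\cG v_0,v_0).
\]
The mean of the right-hand side is at most $2\|\E\cG-\Gamma\|\,\|v\|^2$.
\end{proof}

Put $J=\lceil2\log_2(1/\epsilon)\rceil$, and call the cubes of level $J$ leaves. Let $y_j$ be the position of a cube of level $j$ in its parent. On fields that are constant on leaves, $\cG$ has the form of \S2.2, because $\Gamma$ commutes with translations.

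Let $\tilde b$ be the average of $b$ over leaves, and $\tilde g=E_0g$. Then $\|b-\tilde b\|_{L^1}\le C\epsilon$ and $\E\|g-\tilde g\|^2\le C\E4^{-\tau}\le C/t^2$. Put
\[
w=\sum_{l\le N}(\cG\tilde b)^l\tilde g .
\]
We telescope $\nabla u_N-w$, applying $\Gamma b-\cG\tilde b=(\Gamma-\cG)b+\cG(b-\tilde b)$ to the nonrandom fields $(\Gamma b)^lg$. By Lemma \ref{lemGrid} and (\ref{2.2}), $\E\|\nabla u_N-w\|^2$ is arbitrarily small for large $t$ and small $\epsilon$. Poincar\'e's inequality and duality give $\|\cU(w-E_0w)\|\le C2^{-\tau}\|w\|$. So we can fix $t$ such that $\cU E_0w$ is as close to $u_N$ as required.

By Lemma \ref{lemRec}, applied to $\tilde b$, the field $E_0w$ is a polynomial with bounded coefficients in the entries of $B_0^{(l)}$, $l\le N$, on the boundedly many cubes of level $0$. It remains to estimate these entries to a fixed accuracy. From now on the grid is fixed, and constants may depend on $d,N,t$.

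\subsection{Structure of the recursion}

For a cube $Q$ of level $j\ge0$, let $X_Q$ be the vector of all entries of $B_j^{(1)},\dots,B_j^{(N)}$ on $Q$. These entries are bounded by $1$. An entry of $B^{(l)}$ has \emph{weight} $l$, and weights add under multiplication.

A cube has $M=2^{dt^2}$ children, and $\mean{\cdot}$ denotes the average over them. We regard the entries on the children as variables. Let $\cI$ be the ideal generated by the differences $\alpha_i-\alpha_{i'}$ of one entry $\alpha$ on two children. By (\ref{2.3}),
\[
B_Q=\mean{B}+\sum_{r\ge1}\mean{B(GB)^r}.
\]
In the last sum, the first and last factors $B$ can be replaced by $B-\mean B$, since $G$ is self-adjoint and annihilates constants. Consequently,
\begin{equation}\label{4.1}
X_Q-\mean X\in\cI^2 .
\end{equation}
Each component of (\ref{4.1}) is homogeneous with respect to weight and has bounded coefficients.

Put $\var_Q=\mean{|X-\mean X|^2}$. Let $Q=Q_j\supset Q_{j+1}\supset\dots\supset Q_J$ be the path to a uniformly random leaf of $Q$. We claim that
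\begin{equation}\label{4.2}
\E\sum_{j\le i<J}\var_{Q_i}\le C
\end{equation}
uniformly in $Q$ and $J$. Indeed, let $\alpha$ be an entry of weight $l$, and let $\var'$ denote the variance of the entries of smaller weight. By (\ref{4.1}), $|\alpha_Q-\mean\alpha|\le C\var'_Q$. Hence
\[
\mean{\alpha^2}-\mean\alpha^2\le\mean{\alpha^2}-\alpha_Q^2+C\var'_Q .
\]
The first two terms on the right telescope along the path, and (\ref{4.2}) follows by induction on $l$.

The next lemma is the source of the doubling.

\begin{lemma}\label{lemAlg}
Let $\kappa\ge1$, and let $\mu$ be a monomial of weight less than $2^{\kappa+1}$. Then
\begin{equation}\label{4.3}
\mu(X_Q)=\mean{\mu(X)}+\sum_{\mu'}\mean{h_{\mu\mu'}\,\mu'(X)},
\end{equation}
where $\mu'$ runs over monomials of smaller weight. Each $h_{\mu\mu'}$ is a function of the child with $\mean{h_{\mu\mu'}}=0$. Its values belong to $\cI$, have bounded coefficients, and involve only entries of weight less than $2^\kappa$.
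\end{lemma}

\begin{proof}
By (\ref{4.1}) and Taylor's formula at $\mean X$, the difference $\mu(X_Q)-\mean{\mu(X)}$ lies in $\cI^2$. It is thus a linear combination of terms
\[
c\,(\alpha_i-\alpha_{i'})(\beta_j-\beta_{j'})
\]
of the same weight as $\mu$, where $c$ is a monomial. Call an entry heavy if its weight is at least $2^\kappa$. A term contains at most one heavy factor.

It suffices to write each term as a sum of expressions $h\,(\mu'_i-\mu'_{i'})$, with $h\in\cI$ free of heavy entries. If $c$ has no heavy factor, we may assume that $\beta$ is not heavy, and we take $\mu'=\alpha$. Otherwise $c=c'\eta_r$, where $\eta$ is heavy. We write $\alpha_i-\alpha_{i'}=(\alpha_i-\alpha_r)-(\alpha_{i'}-\alpha_r)$ and use
\[
\eta_r(\alpha_i-\alpha_r)=(\eta_i\alpha_i-\eta_r\alpha_r)-\alpha_i(\eta_i-\eta_r).
\]
In every case $h$ contains the factor $\beta_j-\beta_{j'}$, so $\mu'$ has smaller weight than $\mu$.
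\end{proof}

We iterate (\ref{4.3}) down to the leaves. Since the weight drops at each use of some $h_{\mu\mu'}$, every entry of weight less than $2^{\kappa+1}$ is a sum of boundedly many expressions
\begin{equation}\label{4.4}
\E\Bigl[F\sum_{j_1<\dots<j_r}h^1_{j_1}\cdots h^r_{j_r}\Bigr],\qquad0\le r<N .
\end{equation}
Here $F$ is a monomial in the entries of $\tilde b$ on the random leaf, and $h^i_j$ is one of the functions $h_{\mu\mu'}$ of $Q_{j-1}$, evaluated at the child $Q_j$. The $h^i_j$ are martingale differences. They satisfy $|h_j^i|^2\le C\var_{Q_{j-1}}$, so by (\ref{4.2})
\begin{equation}\label{4.5}
\E\Bigl[\sum_{j'\ge j}|h^i_{j'}|^2\Bigm|Q_{j-1}\Bigr]\le C .
\end{equation}

\subsection{Steered sampling}

Call an error \emph{negligible} if it is $O(J^{-a})$ for every $a$. A quantity has \emph{order $\kappa$} if it has an estimator that uses $O(J^\kappa)$ samples, is bounded by a power of $\log J$, and has negligible bias. All bounds are uniform in $Q$ and $A$. Independent runs show that fixed polynomials in quantities of order $\kappa$ have order $\kappa$. Entries of weight $1$ are averages of $b$ and have order $0$. Hence $F$ has order $0$.

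\begin{lemma}\label{lemSteer}
If the values of the $h^i_j$ have order $\kappa-1$, then {\rm(\ref{4.4})} has order $\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: one sequence.} Suppose first that $h^1=\dots=h^r=h$. Then (\ref{4.4}) is the coefficient $c_r$ of
\[
\Psi(z)=\E\Bigl[F\prod_j(1+zh_j)\Bigr]=\sum_ic_iz^i .
\]
Let $S_j^{(i)}$ be the $i$-th elementary symmetric function of the $h_{j'}$, $j'\le j$. It is a martingale in $j$. Summation by parts with (\ref{4.5}), followed by Doob's inequality, gives
\[
\E|S_J^{(i)}|^2=\E\sum_j|S_{j-1}^{(i-1)}|^2h_j^2\le C\,\E\max_j|S_j^{(i-1)}|^2\le4C\,\E|S_J^{(i-1)}|^2 .
\]
Hence $|c_i|\le C_1^i$ for all $i$.

We sample $\Psi(z)$ by a discrete Girsanov change of measure. At the current cube, compute fresh estimates $\hat h(1),\dots,\hat h(M)$ of the values of $h$ on the children, and subtract their average. The results are bounded by some $K=(\log J)^{O(1)}$; we take $K\ge2C_1$. For real $|z|\le1/K$, move to the child $i$ with probability
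\[
(1+z\hat h(i))/M .
\]
This probability is linear in $\hat h$. So the resulting transition probability is $(1+zh(i))/M$ up to a negligible error, however noisy $\hat h$ is. On reaching a leaf, return an estimate of $F$. This gives a bounded estimator of $\Psi(z)$ with negligible bias, using $O(J\cdot J^{\kappa-1})$ samples.

Put $D=\lceil\log^2J\rceil$. By Markov's inequality for derivatives of polynomials and the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le D^{2r}$ and $\int z^i\,d\nu=\delta_{ir}$ for $0\le i\le D$. Then
\[
K^r\int\Psi(z/K)\,d\nu(z)=c_r+O(K^rD^{2r}2^{-D}),
\]
and the remainder is negligible. Drawing $z$ from $|\nu|/\|\nu\|$ shows that $c_r$ has order $\kappa$.

\emph{Step 2: different sequences.} We encode the ordering by the dyadic device of Rademacher and Menshov. Write the levels with $\ell=\lceil\log_2(J+1)\rceil$ binary digits. Choose a digit position uniformly, and attach independent random signs to all possible strings of the preceding digits. Let $\alpha(j)$ be the sign of the string of $j$ if the chosen digit of $j$ is $0$, and zero otherwise. Define $\beta(j)$ likewise, with the digit $1$. Then $\E\alpha(j)\beta(j')=\ell^{-1}1_{j<j'}$.

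Take independent copies $(\alpha_i,\beta_i)$, $1\le i<r$, and put $\beta_0=\alpha_r=1$. With further independent signs $\varsigma_1,\dots,\varsigma_r$, define
\[
h_j=\sum_{i=1}^r\varsigma_i\,\beta_{i-1}(j)\,\alpha_i(j)\,h^i_j .
\]
For every outcome, this sequence satisfies the assumptions of Step 1. Consider the mean of $\ell^{r-1}\varsigma_1\cdots\varsigma_r\,c_r$. Averaging over the $\varsigma_i$ retains the terms in which each $h^i$ occurs once. Averaging over $\alpha_i,\beta_i$ then retains those with $j_1<\dots<j_r$. So this mean equals (\ref{4.4}).
\end{proof}

By Lemmas \ref{lemAlg} and \ref{lemSteer} and induction on $\kappa$, entries of weight less than $2^{\kappa+1}$ have order $\kappa$. Thus all entries have order $k-1$. Averaging $(\log J)^{O(1)}$ runs and truncating to $[-1,1]$ gives them to any fixed mean square accuracy. This proves Proposition \ref{propUp}.

\section{Lower estimates for arbitrary coefficients}

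\subsection{Description of the media}

Fix $k$, and let $L\to\infty$. Consider the tree of words of length at most $L$ over the alphabet $\Sigma=\{\pm1\}^2$. For a sign $\sigma$, a \emph{$\sigma$-pattern} is the following random function $s:\Sigma^L\to\{\pm1\}$. Attach independent uniform signs $\xi_P$ to the inner nodes $P$. For a leaf $\ell=(r^1,\dots,r^L)$ with prefixes $P_0,\dots,P_{L-1}$, put
\[
W(\ell)=\frac1{\sqrt L}\sum_{j=1}^L\xi_{P_{j-1}}r^j_{i(\sigma)},\qquad i(+)=1,\quad i(-)=2 .
\]
Given $\xi$, the signs $s(\ell)$ are independent, with mean $\tanh W(\ell)$.

Patterns are nested as follows. Put $s_0=\sigma$. Given $s_{i-1}$, define $s_i$ on $\Sigma^{iL}$ by letting the functions $s_i(\ell,\cdot)$, $\ell\in\Sigma^{(i-1)L}$, be independent $s_{i-1}(\ell)$-patterns.

Let $\varkappa$ be the mean of $\tanh^2$ under the standard Gaussian law. Put $\theta=\varkappa q/20$, $K=kL$, $M=K^3$, and $R(y)=(\sq(y_1),\sq(y_2))$. Our coefficients are
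\begin{equation}\label{5.1}
A^\sigma(x)=\bigl[1-\theta\,s_k\bigl(R(Mx),R(M^2x),\dots,R(M^Kx)\bigr)\bigr]I .
\end{equation}
Take the largest $L$ with $4M^K\le1/\epsilon$. Then $A^\pm\in\cA_\epsilon$ and $|\log\epsilon|\asymp L\log L$. For $p<k$ it therefore suffices to consider $n\le L^{p'}$ with a fixed $p'<k$.

\subsection{The media cannot be distinguished}

Following the idea of Ben-David and Blais \cite{BB}, we pass from one generation to the previous one by means of noisy queries. An \emph{$(n,\rho)$-procedure} examines a family of unknown signs. At each step it selects one of them, an integer weight $w\ge1$, and two laws $\mathsf P_\pm$ on $\{\pm1\}$ with
\begin{equation}\label{5.2}
|\mathsf P_+(z)-\mathsf P_-(z)|\le\rho\sqrt w\,(\mathsf P_+(z)+\mathsf P_-(z)),\qquad z=\pm1 .
\end{equation}
It receives an answer drawn from the law indexed by the selected sign. Its choices may be adaptive and randomized, and the total weight is at most $n$. A method with $n$ samples of (\ref{5.1}) is an $(n,1)$-procedure on $s_k$.

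\begin{lemma}\label{lemSim}
Let $n\le L^{k+1}$. Every $(n,\rho)$-procedure on $s_i$ can be simulated by a
\[
\bigl(Cn\log L,\ C\rho L^{-1/2}\log L\bigr)\text{-procedure on }s_{i-1},
\]
where $C=C(k)$. The laws of the outputs differ by $o(1)$ in total variation, uniformly in $s_{i-1}$.
\end{lemma}

\begin{proof}
We may assume that the given procedure is deterministic. Fix $s_{i-1}$. Each of its signs $\sigma$ is the root of one pattern.

\emph{Dependence on $W$.} Given $\xi$ and the previous answers, $s(\ell)$ has mean $\tanh(W(\ell)+\mathsf e)$, where $\mathsf e\in[-\infty,\infty]$ depends only on these answers. The next answer equals $z$ with probability
\[
\tfrac12(\mathsf P_+(z)+\mathsf P_-(z))\bigl(1+\beta\tanh(W(\ell)+\mathsf e)\bigr),\qquad|\beta|\le\min(1,\rho\sqrt w).
\]
Where this probability is nonzero, its logarithm is $2\rho\sqrt w$-Lipschitz in $W(\ell)$.

\emph{Shares.} Split the children $r=(r_1,r_2)$ of a node $P$ into two classes according to the sign $r_1r_2$. The increment of $\sqrt L\,W$ is $\xi_Pr_1$ on the class $+$ and $\sigma\xi_Pr_1$ on the class $-$. We call $\xi_P$ and $\sigma\xi_P$ the shares of the two classes.

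At each node, the simulator marks one class and stores its share. Initially it marks the class $+$ and stores a uniform sign. The stored data, together with a value of $\sigma$, determine all $\xi_P$ of the pattern.

\emph{Simulation.} The load of a class is the total weight of the queries that pass through it, including the current query. When a query arrives, the simulator inspects the nodes on its path. Wherever the unmarked load exceeds twice the marked load, it performs a \emph{switch}. It marks the other class and draws its share anew, from the conditional law given $\sigma$, all other $\xi$'s and the previous answers. (The marking rule is the balancing of heavy and light edges in \cite{ST}.) After the switches, it draws the answer from the conditional law given $\sigma$, $\xi$ and the previous answers.

The places of the switches are determined by the previous answers. Each switch is a step of the Gibbs sampler and preserves the joint law of $\xi$ and these answers. The simulation is therefore exact. Each draw has a known law for either value of one root sign $\sigma$, so it is a query to that sign. It remains to verify (\ref{5.2}) and to bound the total weight.

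\emph{Answers.} After the switches, an unmarked class carries at most $2/3$ of the load of its node. The path of the query thus passes through at most $\log_{3/2}n$ unmarked classes. With the stored shares fixed, reversing $\sigma$ changes $W(\ell)$ by at most $2L^{-1/2}\log_{3/2}n$. Hence the draw of the answer satisfies (\ref{5.2}) with the same weight and with $\rho'=2\rho L^{-1/2}\log_{3/2}n$.

\emph{Switches.} Let $\bar w$ be the weight of the queries through $P$ that have already been answered. If $\bar w=0$, the new share is uniform and no query is needed. Otherwise put $V=16\rho^2\bar w/L$ and $\lambda=\log L$. We modify the simulator by truncating the mean of the new share to $[-\lambda\sqrt V,\lambda\sqrt V]$, for both values of $\sigma$. The draw then satisfies (\ref{5.2}) with weight $\bar w$ and with $\rho'=8\lambda\rho L^{-1/2}$.

Let $w_*$ be the load of the class that loses its mark. Then $\bar w\le3w_*$. The value $w_*$ at least doubles from one switch at $P$ to the next, and it never exceeds the smaller of the two final loads at $P$. So the switches at $P$ have total weight at most six times this smaller load. A query passes through at most $\log_2n$ classes with the smaller final load. Hence all switches together have weight at most $6n\log_2n$.

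\emph{The truncation is rarely active.} Let $\Lambda_P$ be the logarithm of the likelihood ratio of the answers under $\xi$ and under $\xi$ with $\xi_P$ reversed. The conditional mean of a share is $\pm\tanh(\Lambda_P/2)$.

In the true experiment, given $\xi$, a query of weight $w$ through $P$ adds to $\Lambda_P$ a term of modulus at most $a=4\rho\sqrt{w/L}$. The conditional mean of this term is a Kullback--Leibler divergence, and it lies in $[0,a^2/2]$ by Hoeffding's lemma. Fix an integer $\bar w$ and the corresponding $V$. By the maximal Azuma--Hoeffding inequality, outside an event of probability $2e^{-\lambda^2/2}$ we have
\[
|\Lambda_P|\le\lambda\sqrt V+V/2
\]
as long as the answered weight through $P$ is at most $\bar w$. This bound implies $|\tanh(\Lambda_P/2)|\le\lambda\sqrt V$.

We take a union bound over $\bar w\le n$ and over the at most $nL$ visited nodes, enumerated in order of first visit. At each of the at most $nL$ inspections, the untruncated simulator has the true joint law of $\xi$ and the answers. So truncation is ever needed with probability at most $2n^3L^2e^{-\lambda^2/2}=o(1)$.
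\end{proof}

We apply the lemma $k$ times, starting from $n\le L^{p'}$ and $\rho=1$. The result is an $(n_0,\rho_0)$-procedure on the single sign $\sigma$, with
\[
n_0\rho_0^2\le L^{p'-k}(C\log L)^{3k}\to0 .
\]
By (\ref{5.2}), for $\rho_0\sqrt w\le1/2$ the Kullback--Leibler divergence between $\mathsf P_+$ and $\mathsf P_-$ is at most $8\rho_0^2w$. The chain rule and Pinsker's inequality show that (\ref{2.4}) applies to (\ref{5.1}) with $\Delta=o(1)$.

\subsection{Homogenization}

We use \S2.2 with $J=K$, $y_j\in\T$, $G_j=\Gamma$, $z=1$, and
\[
b(y)=\theta s_k(R(y_1),\dots,R(y_K))I .
\]
Then $|B_j|\le\theta/(1-\theta)$, and $B_0$ is constant. All $B_j$ are diagonal. Indeed, reflecting the $i$-th coordinate of $y_{j+1},\dots,y_K$ and of the values of a field commutes with $b$ and $\cG_{j+1}$. So $B_j$ commutes with each $S_i$.

\begin{lemma}\label{lemHom}
For the coefficient {\rm(\ref{5.1})}, $\Phi(u)=(B_0)_{11}+o(1)$ as $L\to\infty$, uniformly in $s_k$.
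\end{lemma}

\begin{proof}
We use the lacunary substitution of Bourgain \cite{Bo},
\[
(\iota F)(x)=F(x,Mx,\dots,M^Kx).
\]
On trigonometric polynomials of degree at most $D<M/2$ in each scalar variable, $\iota$ preserves scalar products. The operator $\cG$ multiplies the mode $(\nu_0,\dots,\nu_K)$ by $\Gamma(\nu_j)$, where $\nu_j$ is the last nonzero vector. The direction of $\sum_iM^i\nu_i$ differs from that of $\nu_j$ by $O(D/M)$. Hence
\begin{equation}\label{5.3}
\|\Gamma\iota F-\iota\cG F\|\le C(D/M)\|F\| .
\end{equation}
For fixed $K$ and $F$ and an auxiliary $M\to\infty$, the difference in (\ref{5.3}) tends to zero uniformly, and $\iota$ preserves the $L^4$ norms of $F$ and $\cG F$. So the norm of $\cG$ in $L^4$ does not exceed that of $\Gamma$.

Extend $s_k$ multilinearly to $[-1,1]^{2K}$, and replace $\sq$ by its Fej\'er mean of degree $K^2$. This gives a trigonometric polynomial $\tilde b$ with $|\tilde b|\le\theta$. The partial derivatives of the extension are bounded by $1$, and the Fej\'er mean has $L^1$ error $O(K^{-2}\log K)$. Hence $b-\tilde b$ and $\iota b-\iota\tilde b$ are $O(K^{-1}\log K)$ in $L^1$, and they tend to zero in $L^4$.

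The field $g=g(y_0)$ is a fixed trigonometric polynomial. For fixed $l$, the $L^4$ bounds allow us to replace $b$ by $\tilde b$ in both $(\Gamma\iota b)^lg$ and $(\cG b)^lg$, with error $o(1)$ in $L^2$. By (\ref{5.3}) with $D=O(K^2)$,
\[
\|(\Gamma\iota\tilde b)^lg-\iota(\cG\tilde b)^lg\|=O(1/K).
\]
Now pair these fields with $g'=\nabla(-\Delta)^{-1}\varphi_i$, $i=1,2$, and sum over $l$; the terms are $O(\theta^l)$. Using (\ref{2.3}), we obtain
\[
(u,\varphi_i)=((I-\cG b)^{-1}g,g')+o(1)=((I-\Gamma B_0)^{-1}g,g')+o(1).
\]
The last scalar product is $(u^*,\varphi_i)$, where $u^*$ solves (\ref{1.1}) with $A=I-B_0$.
\end{proof}

\subsection{Estimate of the effective coefficient}

Let $\beta_i^\sigma$ be the random entry $(B_0)_{11}$ for $i$ nested generations with root $\sigma$. Thus $\beta_0^\sigma=\theta\sigma$. Put
\[
\eta_i=\tfrac12(\E\beta_i^+-\E\beta_i^-),\qquad v_i^2=\tfrac12(\operatorname{Var}\beta_i^++\operatorname{Var}\beta_i^-).
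\]

\begin{lemma}\label{lemSq}
For large $L$ and $1\le i\le k$, we have $\eta_i\ge\varkappa\eta_{i-1}^2/4\ge v_i$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_{i-1}$ and $v=v_{i-1}$. By induction, $v\le\eta$, and $\eta$ is bounded below independently of $L$.

The matrix $X=B_L$ is a function of $\ell\in\Sigma^L$. Given $s_1$, the entries $X_{11}(\ell)$ are independent copies of $\beta_{i-1}^{s_1(\ell)}$. Put $c=\frac12(\E\beta_{i-1}^++\E\beta_{i-1}^-)$ and $Z=X_{11}-c$. We use (\ref{2.3}) with $j=0$ and $j'=L$. Since $X$ is diagonal and $\cG'$ annihilates constants, $\cG'(Xe_1)=\cG'(Ze_1)$. Hence
\begin{equation}\label{5.4}
\beta_i^\sigma=c+\mean Z+(\cG'Ze_1,Ze_1)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le2\theta\|Z\|^2,
\end{equation}
where $\mean\cdot$ now averages over the leaves.

Write $Z=\eta\tanh W+Z'$. Given $\xi$, the variables $Z'(\ell)$ are independent, bounded and centered, and their laws depend only on $W(\ell)$. For all $\xi$ and $\sigma$, the distribution of $W$ over the leaves is that of a normalized sum of $L$ independent signs. With errors $o(1)$ in mean square, we therefore have
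\[
\mean Z=o(1),\qquad\|Z\|^2=\eta^2+v^2+o(1).
\]

The quadratic term in (\ref{5.4}) equals $4^{-L}\sum T_{\ell\ell'}Z(\ell)Z(\ell')$ for a symmetric matrix $T$ of norm at most $1$. The diagonal of $T$ is constant, since $\cG'$ commutes with translations. Given $\xi$, the terms containing $Z'$ have total variance $O(4^{-L})$. Their total mean is $T_{\ell\ell}\mean{\E(Z'^2\mid\xi)}$, which depends neither on $\xi$ nor on $\sigma$.

It remains to consider $\phi=\tanh W$. The function $E_j\phi$ depends only on the $j$-th partial sum of $W$. So $E_j\phi-E_{j-1}\phi$ depends on $y_j$ only through its coordinate $i(\sigma)$. For a function $\psi$ with zero mean, $\Gamma$ fixes $\psi(x_1)e_1$ and annihilates $\psi(x_2)e_1$. Therefore $(\cG'\phi e_1,\phi e_1)$ equals $\|\phi\|^2=\varkappa+o(1)$ for $\sigma=+$, and equals $0$ for $\sigma=-$. Altogether,
\[
\beta_i^\sigma=c'+\varkappa\eta^2\,1_{\sigma=+}+\mathrm{Rem}+o(1),
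\]
where $c'$ is nonrandom and independent of $\sigma$. The root mean square of $\mathrm{Rem}$ is at most $4\theta\eta^2+o(1)\le\varkappa\eta^2/5+o(1)$. Thus $\eta_i\ge\frac3{10}\varkappa\eta^2-o(1)$ and $v_i\le\frac15\varkappa\eta^2+o(1)$.
\end{proof}

Since $\eta_0=\theta$, Lemma \ref{lemSq} gives
\[
\eta_k\ge(\varkappa\theta/4)^{2^k}=(c_0q)^{2^k},\qquad c_0=\varkappa^2/80 .
\]
By Lemma \ref{lemHom} and (\ref{2.4}), $C_d\,e_n^{\rm ran}(\cA_\epsilon)\ge\eta_k-o(1)$. This completes the proof of Theorem \ref{thA}.

\section{Comments}

The results count samples and are asymptotic in $\epsilon$ at fixed accuracy. The constants in the upper estimates grow rapidly as $\delta\to0$, and we make no claim about practical efficiency. For the deterministic method of \S3.2 we do not bound the arithmetic work.

The lower estimates concern methods that see $A$ only through its values. They do not apply if the frequencies, or a tensor representation as in \cite{KR}, are supplied in advance. The randomized lower estimate in Theorem \ref{thQ} uses two-phase media, so it makes essential use of the jumps allowed in (\ref{1.3}).

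Two points remain open in Theorem \ref{thA}: the error at integer values of $p$, and the exact base of the double exponential, which lies between $c_0q$ and $q$.

\end{document}
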